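\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\vs}{v^{*}}
\newcommand{\vo}{v^{\circ}}
\newcommand{\uo}{u^{\circ}}
\newcommand{\Tens}{\mathcal{T}}

\title{A short proof of the sharp bounds\\ in perturbed smooth optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spokoiny obtained third- and fourth-order expansions, with sharp constants, for the minimizer and the minimum of a linearly perturbed convex function. This note derives them from one inequality: along every ray issuing from the Newton point, the slope of the objective is locally at least the slope of a fixed scalar cubic. The zero of the latter slope localizes the minimizer, and its integral bounds the minimum. No fixed-point theorem or iteration is needed. All constants are recovered, and the admissible range of the smallness parameter extends from $3/8$ to $1/2$.
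\end{abstract}

\noindent\emph{AMS Subject Classification:} Primary 90C31. Secondary 90C25, 62F10

\tableofcontents

\section{Introduction}

Let $f$ be a smooth strongly convex function with minimizer $\vs$ and Hessian $\F=\nabla^2 f(\vs)$. For a vector $A$, consider the perturbed problem
\[
  \vo=\operatorname*{argmin}_{v} g(v),\qquad g(v)=f(v)+\langle v,A\rangle .
\]
If $f$ is quadratic, then $\vo$ is the \emph{Newton point} $\vs-\F^{-1}A$, and $g(\vs)-g(\vo)=\frac12\|\F^{-1/2}A\|^2$. The question is how accurate these formulas remain for other $f$.

\medskip\noindent\textbf{Motivation.}
When $A$ is a score, the two formulas are the Fisher and Wilks expansions. When $A$ is the gradient of a penalty, they describe the bias. \citet{Sp2025} measures smoothness in a metric $D$ with $D^2\le\varkappa^2\F$ and expresses the errors through $b=\|D\F^{-1}A\|$. Suppose that the third and fourth derivatives of $f$ are bounded by $\tau_3$ and $\tau_4$ within distance $4b/3$ of $\vs$, and that $\varkappa^2\tau_3b\le3/8$. His main result (Theorems~3.5 and~3.7 there) gives in particular
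\begin{align*}
  \|D^{-1}\F(\vo-\vs+\F^{-1}A)\| &\le \tfrac89\tau_3b^2,\\
  \bigl|2g(\vo)-2g(\vs)+\|\F^{-1/2}A\|^2\bigr| &\le \tfrac12\tau_3b^3,
\end{align*}
and, with $\Tens(z)=\frac16\langle\nabla^3f(\vs),z^{\otimes3}\rangle$,
\begin{align*}
  \|D^{-1}\F\{\vo-\vs+\F^{-1}A+\F^{-1}\nabla\Tens(\F^{-1}A)\}\|
  &\le \bigl(\tfrac16\tau_4+\tfrac{28}{27}\varkappa^2\tau_3^2\bigr)b^3,\\
  \bigl|g(\vo)-g(\vs)+\tfrac12\|\F^{-1/2}A\|^2+\Tens(\F^{-1}A)\bigr|
  &\le \bigl(\tfrac1{24}\tau_4+\tfrac{52}{243}\varkappa^2\tau_3^2\bigr)b^4 .
\end{align*}
His is the only proof of the full result known to us. Beyond Taylor bounds, it rests on three separate arguments. A contraction mapping localizes $\vo$. A constrained extremal problem gives the third-order value bound (Lemmas~A.1 and~A.2 there). The fourth-order value bound uses a lower bound on the Hessian along a segment, a further expansion with integral remainder, and another scalar maximization (Lemma~A.3 there).

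The localization step has a long history. Its radius is the one in the theorem of \citet{Ka1948} on Newton's method; see \citet{GrTa1974} and \citet{FeSv2012}. \citet{Al2004} deduce the existence part of that theorem from boundary conditions of Miranda and Borsuk type, and \citet{Ku2018} applies fixed-point bounds to M-estimators. \citet[Lemma~2]{HjPo1993} use convexity to trap a minimizer in a ball around the minimizer of an approximating function. \citet{RuHo2025} bound the error of a Newton step from information on the Hessian near that step. Integration of scalar inequalities along rays is standard for self-concordant functions; see \citet{NeNe1994}.

\medskip\noindent\textbf{Contribution of this note.}
We replace the three arguments by the one-line inequality \eqref{key}. The point is to let the rays start at the Newton point. The quadratic part of the objective is stationary there, so a bound on the gradient of the Taylor remainder already gives both the sharp radius and the sharp decrease of the value.

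Theorems~\ref{T3} and~\ref{T4} below contain all assertions of Theorems~3.5 and~3.7 of \citet{Sp2025}, including the finer constants depending on $\varkappa^2\tau_3b$, under slightly weaker conditions. Apart from Taylor's formula and convexity, we need only Banach's theorem on symmetric forms. The original proof quotes it too, and we include a proof for completeness. Remark~\ref{Rcredit} lists the ingredients taken from earlier work.

\medskip\noindent\textbf{Organization of the note.}
Section~\ref{Ssmooth} records the Taylor bounds. Sections~\ref{Sloc}--\ref{Sfourth} prove the main result. The rest is supplementary: Section~\ref{Spoint} covers the companion results under weaker smoothness, and Section~\ref{Sgen} treats nonlinear perturbations. Banach's theorem is proved in the appendix.

\section{Smoothness and Taylor remainders}\label{Ssmooth}

Throughout, $f$ is strongly convex and twice differentiable on an open convex set $\Upsilon\subseteq\R^p$, it attains its minimum at $\vs$, and $\F=\nabla^2f(\vs)$. We write $\|\cdot\|$ for the Euclidean norm and the induced norms of matrices and multilinear forms. Fix a symmetric positive definite matrix $D$ and a radius $r$ such that $\{v\colon\|D(v-\vs)\|\le r\}\subset\Upsilon$. The conditions of \citet{Sp2025}, for $k=3,4$, are as follows.

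\begin{description}
\item[$(\mathcal T_k^*)$] \emph{The function $f$ is $k$ times differentiable, and}
\[
  \bigl|\langle\nabla^kf(v),z^{\otimes k}\rangle\bigr|\le\tau_k\|Dz\|^k
  \qquad\text{for all } z\in\R^p \text{ and } \|D(v-\vs)\|\le r .
\]
\end{description}
We work in the variable $u=D(v-\vs)$. Put $B\eqdef D^{-1}\F D^{-1}$, and define the Taylor remainder and its cubic part by
\[
  R(u)\eqdef f(\vs+D^{-1}u)-f(\vs)-\tfrac12\langle Bu,u\rangle,
  \qquad
  T(u)\eqdef\tfrac16\langle\nabla^3R(0),u^{\otimes3}\rangle .
\]

\begin{lemma}\label{Ltaylor}
Let $\|u\|\le r$. Under $(\mathcal T_3^*)$,
\begin{equation}\label{tay3}
  |R(u)|\le\frac{\tau_3}{6}\|u\|^3,\qquad
  \|\nabla R(u)\|\le\frac{\tau_3}{2}\|u\|^2,\qquad
  \|\nabla^2R(u)\|\le\tau_3\|u\| .
\end{equation}
Under $(\mathcal T_4^*)$,
\begin{equation}\label{tay4}
  |R(u)-T(u)|\le\frac{\tau_4}{24}\|u\|^4,\qquad
  \|\nabla R(u)-\nabla T(u)\|\le\frac{\tau_4}{6}\|u\|^3 .
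\end{equation}
\end{lemma}

\begin{proof}
Let $Q=R$ if $k=3$, and $Q=R-T$ if $k=4$. The derivatives of $Q$ of orders $0\le j<k$ vanish at zero. By $(\mathcal T_k^*)$ and Banach's theorem (Lemma~\ref{Lbanach}), $\|\nabla^kQ\|\le\tau_k$ on the ball of radius $r$. Taylor's formula for $t\mapsto\langle\nabla^jQ(tu),z_1\otimes\dots\otimes z_j\rangle$ with unit vectors $z_i$ gives $\|\nabla^jQ(u)\|\le\tau_k\|u\|^{k-j}/(k-j)!$.
\end{proof}

\section{Linear perturbations}\label{Slin}

Let, for some vector $A$,
\begin{equation}\label{pert}
  g(v)=f(v)+\langle v,A\rangle+\mathrm{const}.
\end{equation}
In the variable $u$, the Newton point and its norm are
\[
  s\eqdef-D\F^{-1}A,\qquad b\eqdef\|s\| .
\]
Since $Bs=-D^{-1}A$ and $\langle Bs,s\rangle=\|\F^{-1/2}A\|^2$, completing the square gives
\begin{equation}\label{Gdef}
  G(u)\eqdef g(\vs+D^{-1}u)-g(\vs)+\tfrac12\|\F^{-1/2}A\|^2
  =\tfrac12\langle B(u-s),u-s\rangle+R(u).
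\end{equation}
A point $\vo$ minimizes $g$ if and only if $\uo=D(\vo-\vs)$ minimizes $G$. The condition $D^2\le\varkappa^2\F$ means that $\langle Bu,u\rangle\ge\varkappa^{-2}\|u\|^2$ for all $u$.

\subsection{Localization along rays}\label{Sloc}

\begin{lemma}\label{Lray}
Let $G$ be strictly convex and differentiable on an open convex set containing the ball $K=\{u\colon|u-c|\le\delta\}$ of some norm $|\cdot|$, where $\delta\ge0$. Let $h\colon\R\to\R$ be differentiable, convex on $[0,\delta]$, and such that $h'(\delta)=0$ and
\[
  \frac{d}{dt}G(c+te)\ge h'(t)\qquad\text{for } |e|=1,\quad 0\le t\le\delta .
\]
Then $G$ has a unique minimizer $\uo$. It lies in $K$, and $G(c)-G(\uo)\le h(0)-h(\delta)$.
\end{lemma}

\begin{proof}
On each ray from $c$, the slope of $G$ is nonnegative at $t=\delta$, and by convexity also for $t>\delta$. Hence a minimizer $\uo$ of $G$ over the compact set $K$ is a global minimizer. It is unique by strict convexity. Write $\uo=c+te$ with $|e|=1$ and $0\le t\le\delta$. Then $G(\uo)-G(c)\ge h(t)-h(0)\ge h(\delta)-h(0)$, because $\delta$ minimizes $h$ on $[0,\delta]$.
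\end{proof}

\subsection{Third-order expansions}\label{Sthird}

\begin{theorem}\label{T3}
Let
\begin{itemize}
\item $f$ be strongly convex with minimizer $\vs$, and $g$ be given by \eqref{pert};
\item $f$ satisfy $(\mathcal T_3^*)$ with $D$, $r$, and $\tau_3$;
\item for $b=\|D\F^{-1}A\|$ and some $\varkappa>0$,
\begin{equation}\label{cond}
  D^2\le\varkappa^2\F,\qquad
  \rho\eqdef\varkappa^2\tau_3b\le\frac12,\qquad
  r\ge\ell b,\quad\text{where}\quad\ell\eqdef\frac{2}{1+\sqrt{1-2\rho}} .
\end{equation}
\end{itemize}
Then $g$ has a unique minimizer $\vo$, and
\begin{gather}
  \|D(\vo-\vs)\|\le\ell b,\qquad
  \|D^{-1}\F(\vo-\vs+\F^{-1}A)\|\le\frac{\ell^2}{2}\tau_3b^2,
  \label{loc3}\\
  -\frac{\ell^2(3-\ell)}{6}\tau_3b^3
  \le 2g(\vo)-2g(\vs)+\|\F^{-1/2}A\|^2
  \le\frac13\tau_3b^3 .
  \label{val3}
\end{gather}
\end{theorem}

\begin{proof}
The number $\ell$ satisfies $\ell-1=\rho\ell^2/2$ and $\rho\ell\le1$. Define
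\begin{equation}\label{hdef}
  h(t)\eqdef\frac{t^2}{2\varkappa^2}-\frac{\tau_3}{6}(b+t)^3,
  \qquad
  \delta\eqdef(\ell-1)b=\tfrac12\varkappa^2\tau_3\ell^2b^2 .
\end{equation}
Then $h'(\delta)=0$, $h''\ge\varkappa^{-2}(1-\rho\ell)\ge0$ on $[0,\delta]$, and
\begin{equation}\label{hval}
  h(0)=-\frac{\tau_3b^3}{6},\qquad
  h(\delta)=\Bigl\{\frac{(\ell-1)\ell^2}{4}-\frac{\ell^3}{6}\Bigr\}\tau_3b^3
  =-\frac{\ell^2(3-\ell)}{12}\tau_3b^3 .
\end{equation}
For $\|e\|=1$ and $0\le t\le\delta$, we have $\|s+te\|\le b+t\le r$. So \eqref{Gdef} and \eqref{tay3} give
\begin{equation}\label{key}
  \frac{d}{dt}G(s+te)
  =t\langle Be,e\rangle+\langle\nabla R(s+te),e\rangle
  \ge\frac{t}{\varkappa^2}-\frac{\tau_3}{2}(b+t)^2
  =h'(t).
\end{equation}
Apply Lemma~\ref{Lray} with $c=s$. As $\nabla G(\uo)=0$ and $G(s)=R(s)$, we obtain
\begin{equation}\label{three}
  \|\uo-s\|\le\delta,\qquad
  B(\uo-s)=-\nabla R(\uo),\qquad
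  0\le R(s)-G(\uo)\le h(0)-h(\delta).
\end{equation}
The first relation gives $\|\uo\|\le\ell b$. The second then gives $\|B(\uo-s)\|\le\tau_3\ell^2b^2/2$. This is \eqref{loc3}, because $B(\uo-s)=D^{-1}\F(\vo-\vs+\F^{-1}A)$. The third relation and $|R(s)|\le-h(0)$ give $h(\delta)\le G(\uo)\le-h(0)$, which is \eqref{val3}.
\end{proof}

\subsection{Fourth-order expansions}\label{Sfourth}

For the next order, we compare $R$ with $T$ at the point $s$ and use \eqref{three} again.

\begin{theorem}\label{T4}
Let
\begin{itemize}
\item the conditions of Theorem~\ref{T3} hold;
\item $f$ satisfy $(\mathcal T_4^*)$ with the same $D$, $r$, and some $\tau_4$.
\end{itemize}
With $\Tens(z)=\frac16\langle\nabla^3f(\vs),z^{\otimes3}\rangle$, define
\begin{align*}
  a&\eqdef-\F^{-1}\{A+\nabla\Tens(\F^{-1}A)\},\\
  \mathcal E&\eqdef g(\vo)-g(\vs)+\tfrac12\|\F^{-1/2}A\|^2+\Tens(\F^{-1}A).
\end{align*}
Then $|\Tens(\F^{-1}A)|\le\tau_3b^3/6$ and, with $C(\ell)\eqdef\ell^2(2+2\ell-\ell^2)/24$,
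\begin{gather}
  \|D^{-1}\F(\vo-\vs-a)\|
  \le\Bigl\{\frac{\tau_4}{6}+\frac{\ell^2(\ell+1)}{4}\varkappa^2\tau_3^2\Bigr\}b^3,
  \label{loc4}\\
  -\Bigl\{\frac{\tau_4}{24}+C(\ell)\varkappa^2\tau_3^2\Bigr\}b^4
  \le\mathcal E\le\frac{\tau_4}{24}b^4 .
  \label{val4}
\end{gather}
\end{theorem}

\begin{proof}
The first claim is $(\mathcal T_3^*)$ at $v=\vs$. Since $T(u)=\Tens(D^{-1}u)$ is a cubic form, $T(s)=-\Tens(\F^{-1}A)$ and $\nabla T(s)=D^{-1}\nabla\Tens(\F^{-1}A)$. By \eqref{three},
\begin{align*}
  D^{-1}\F(\vo-\vs-a)
  &=B(\uo-s)+\nabla T(s)\\
  &=\{\nabla T(s)-\nabla R(s)\}+\{\nabla R(s)-\nabla R(\uo)\}.
\end{align*}
The first term has norm at most $\tau_4b^3/6$ by \eqref{tay4}. By the bound \eqref{tay3} for $\nabla^2R$ on the segment from $s$ to $\uo$, the second has norm at most
\[
  \int_0^\delta\tau_3(b+t)\,dt
  =\frac{\ell+1}{2}\,\tau_3b\,\delta
  =\frac{\ell^2(\ell+1)}{4}\varkappa^2\tau_3^2b^3 .
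\]
This proves \eqref{loc4}. Likewise,
\[
  \mathcal E=G(\uo)-T(s)=\{R(s)-T(s)\}-\{R(s)-G(\uo)\}.
\]
Here $|R(s)-T(s)|\le\tau_4b^4/24$ by \eqref{tay4}, while \eqref{three} and \eqref{hval} give
\[
  0\le R(s)-G(\uo)
  \le\frac{3\ell^2-\ell^3-2}{12}\,\tau_3b^3
  =\frac{2+2\ell-\ell^2}{12}\,\tau_3b^2\delta
  =C(\ell)\varkappa^2\tau_3^2b^4 .
\]
This proves \eqref{val4}.
\end{proof}

\begin{remark}[Numerical constants]
\citet{Sp2025} assumes $\rho\le3/8$ and $r\ge4b/3$. Then $1\le\ell\le4/3$, so \eqref{cond} holds. The coefficients $\ell^2/2$, $\ell^2(3-\ell)/6$, $\ell^2(\ell+1)/4$, and $C(\ell)$ increase on $[1,2]$; the second and fourth have derivatives $\ell(2-\ell)/2$ and $\ell(2-\ell)(2\ell+1)/12$. Their values at $\ell=4/3$ are $8/9$, $40/81<1/2$, $28/27$, and $52/243$. This gives the four bounds in the introduction.
\end{remark}

\begin{remark}[Sharpness]
The scalar example of \citet{Sp2025} shows why \eqref{key} loses nothing. Take $f(v)=v^2/2-\tau_3v^3/6$, $D=\F=\varkappa=1$, and $A=-b$ with $0<\tau_3b<1/2$. Let $r=\ell b$ and $\Upsilon=(-c,c)$, where $\ell b<c<1/\tau_3$. Then $G(s+t)=h(t)$ identically, $\vo=\ell b$, and $\tau_4=0$. Equality holds in \eqref{loc3}, in \eqref{loc4}, and in the lower bounds of \eqref{val3} and \eqref{val4}.
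\end{remark}

\begin{remark}[Origin of the ingredients]\label{Rcredit}
The polynomial $-\varkappa^2h'(x-b)=\varkappa^2\tau_3x^2/2-x+b$ is Kantorovich's majorant. The threshold $\rho\le1/2$ is his, and $\|\uo-s\|\le\delta$ is the classical error bound after one Newton step; see \citet[Proposition~8]{FeSv2012}. \citet{Sp2025} uses slopes on rays from $\vs$ in his Theorem~3.2, which leads to a radius proportional to $\|\F^{-1/2}A\|$ rather than to $b$. The splitting of the two fourth-order remainders at the Newton point comes from the proof of his Theorem~3.7. The cubic $h(0)-h(t)$ also appears in that proof, where it is derived from Hessian bounds after $\vo$ has been localized. What we add is that \eqref{key} yields existence, localization, and both value bounds at once.
\end{remark}

\subsection{Bounds under pointwise smoothness}\label{Spoint}

Theorems~3.2--3.4 of \citet{Sp2025} assume bounds only on $R(u)$ and $\langle\nabla R(u),u\rangle$, at the price of conditions on $\beta\eqdef\|\F^{-1/2}A\|$. They are not needed above. For completeness we recover them by condensing the original arguments. Write $|u|_B=\langle Bu,u\rangle^{1/2}$. Under $D^2\le\varkappa^2\F$, we have $\|u\|\le\varkappa|u|_B$, and so $b\le\varkappa|s|_B=\varkappa\beta$.

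\begin{theorem}\label{T2}
Let
\begin{itemize}
\item $g$ be given by \eqref{pert}, and $D^2\le\varkappa^2\F$;
\item $|R(u)|\le\frac{\omega}{2}\|u\|^2$ and $|\langle\nabla R(u),u\rangle|\le\omega'\|u\|^2$ for $\|u\|\le r$;
\item $0\le\omega\le\omega'<\varkappa^{-2}$ and $r\ge\varkappa\beta/(1-\varkappa^2\omega')$.
\end{itemize}
Then, with $q\eqdef1-\varkappa^2\omega$,
\begin{gather*}
  \varkappa^{-1}\|D(\vo-\vs)\|\le\|\F^{1/2}(\vo-\vs)\|\le\frac{\beta}{1-\varkappa^2\omega'},\\
  -\frac{\omega b^2}{q}\le2g(\vo)-2g(\vs)+\beta^2\le\omega b^2,
  \qquad
  \|\F^{1/2}(\vo-\vs+\F^{-1}A)\|\le\frac{2\sqrt\omega}{q}\,b .
\end{gather*}
\end{theorem}

\begin{proof}
For $|e|_B=1$ and $0\le t\le r/\varkappa$,
\[
  \frac{d}{dt}G(te)=t-\langle Bs,e\rangle+\langle\nabla R(te),e\rangle\ge(1-\varkappa^2\omega')t-\beta .
\]
Lemma~\ref{Lray} with $c=0$ gives the first claim. Thus $\|\uo\|\le r$, and also $\|s\|\le r$. Now let $t=|\uo-s|_B$. Then $\|\uo\|\le b+\varkappa t$, and \eqref{Gdef} gives
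\[
  q\Bigl(t-\frac{\varkappa\omega b}{q}\Bigr)^2-\frac{\omega b^2}{q}
  =t^2-\omega(b+\varkappa t)^2
  \le2G(\uo)\le2G(s)\le\omega b^2 .
\]
This contains the value bounds. Comparing the two ends yields $qt\le(\sqrt{1-q}+\sqrt{1+q})\sqrt\omega\,b\le2\sqrt\omega\,b$.
\end{proof}

\begin{theorem}\label{T3p}
Let
\begin{itemize}
\item $g$ be given by \eqref{pert}, and $D^2\le\varkappa^2\F$;
\item $|R(u)|\le\frac{\tau_3}{6}\|u\|^3$ and $|\langle\nabla R(u),u\rangle|\le\frac{\tau_3}{2}\|u\|^3$ for $\|u\|\le r$;
\item $\rho^*\eqdef\varkappa^3\tau_3\beta\le3/8$ and $r\ge4\varkappa\beta/3$.
\end{itemize}
Then \eqref{val3} holds with $\ell$ defined in \eqref{cond}, and
\[
  \varkappa^{-1}\|D(\vo-\vs)\|\le\|\F^{1/2}(\vo-\vs)\|\le\frac{\beta}{1-2\rho^*/3}\le\frac43\beta .
\]
\end{theorem}

\begin{proof}
Reduce $r$ to $4\varkappa\beta/3$. Theorem~\ref{T2} applies with $\omega=\omega'=\tau_3r/2$, since $\varkappa^2\omega'=2\rho^*/3\le1/4$. It gives the displayed bounds, and in particular $\|\uo\|\le r$. As $\rho\le\rho^*$, we may define $h$ and $\delta$ by \eqref{hdef}. The function $h$ is convex on $\{t\colon\varkappa^2\tau_3(b+t)\le1\}$. This set contains its stationary point $\delta$, and it contains $\|\uo\|-b$ because $\varkappa^2\tau_3r\le1/2$. By \eqref{Gdef} and the triangle inequality,
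\[
  h(\delta)\le h(\|\uo\|-b)\le G(\uo)\le G(s)\le-h(0).
\]
By \eqref{hval}, this is \eqref{val3}.
\end{proof}

\section{General perturbations}\label{Sgen}

The reduction in Section~4 of \citet{Sp2025} carries the results over to any smooth strongly convex objective $g$. Set
\[
  A=\nabla g(\vs),\qquad\F=\nabla^2g(\vs),\qquad
  \Tens(z)=\tfrac16\langle\nabla^3g(\vs),z^{\otimes3}\rangle .
\]
The function $g(v)-\langle v,A\rangle$ is strongly convex, is minimized at $\vs$, and has the same derivatives of order two and higher as $g$. It can therefore play the role of $f$ in \eqref{pert}. If $g$ satisfies $(\mathcal T_3^*)$ and \eqref{cond} holds, we get \eqref{loc3} and \eqref{val3}. If $g$ also satisfies $(\mathcal T_4^*)$, we get \eqref{loc4} and \eqref{val4}. For a penalized objective $g=f+\operatorname{pen}$, the perturbation vector is $A=\nabla\operatorname{pen}(\vs)$.

\appendix
\section{A technical assertion}

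The following result is due to \citet{Ba1938}. The proof is a version of a known polarization and compactness argument (compare \citealp{BoSi1971}), and we claim no novelty for it.

\begin{lemma}\label{Lbanach}
Let $M$ be a symmetric $k$-linear form on $\R^p$, $k\ge2$. The maximum of $|M(z_1,\dots,z_k)|$ over Euclidean unit vectors is attained at a tuple with $z_1=\dots=z_k$.
\end{lemma}

\begin{proof}
Let $N$ be the maximum. By compactness, choose a maximizing tuple for which $\|z_1+\dots+z_k\|$ is largest. Suppose that two entries differ, say $z_1\ne z_2$. Write $z_1=\alpha x+\gamma y$ and $z_2=\alpha x-\gamma y$ with unit vectors $x,y$, where $0\le\alpha<1$ and $\alpha^2+\gamma^2=1$. Then
\[
  M(z_1,z_2,z_3,\dots,z_k)=\alpha^2M(x,x,z_3,\dots,z_k)-\gamma^2M(y,y,z_3,\dots,z_k).
\]
If $\alpha>0$, this forces $|M(x,x,z_3,\dots,z_k)|=N$. If $\alpha=0$, then $z_2=-z_1$, and the same holds with the choice $x=z_1$. So replacing $(z_1,z_2)$ by $(x,x)$ or by $(-x,-x)$ gives another maximizing tuple.

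Put $w=z_3+\dots+z_k$. The old sum $w+2\alpha x$ lies strictly between the new sums $w-2x$ and $w+2x$. By strict convexity of $\|\cdot\|^2$, one of the new sums is longer, a contradiction.
\end{proof}

\section*{Conclusion}

The sharp third- and fourth-order expansions follow from comparing the objective with one scalar cubic along rays from the Newton point. That cubic is itself the extremal example, which explains why the comparison produces the sharp constants.

\end{document}
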